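# WELL BEHAVED CONVEX FUNCTIONS ON LATTICES AND PROXIMITY FOR SEPARABLE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** We carry over to lattices the notion of good asymptotical behaviour of Auslender and Crouzeix, and we characterize the finite convex functions which are well behaved on every lattice. The main result concerns $p$ separable convex inequalities whose functions are integer valued on $\mathbb Z^N$. Suppose that, at one integer solution, each function has a subgradient with entries bounded in absolute value by an integer $M\ge1$. Then:

"Every integer point which violates the inequalities by at most $r$ lies within $\ell_1$-distance $(3p^2M)^{2^p-1}\lceil r/M\rceil$ of an integer solution."

The bound depends neither on $N$ nor on the growth of the functions, and the exponent of $M$ is optimal. We also obtain proximity theorems and finite test sets for separable convex constraints, and a mixed-integer version for real data under strict feasibility.

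## I INTRODUCTION

We consider convex problems in which some or all of the variables are integers and the level sets may be unbounded. A *grid* $\Lambda$ is the image of $\mathbb Z^k\times\mathbb R^{N-k}$ under an invertible affine map. It is a *lattice* if $k=N$.

Auslender and Crouzeix [1] asked when a local stopping rule can be trusted without compactness. They introduced the class $\mathcal F$ of closed proper convex functions for which $c_n\in\partial f(x_n)$ and $c_n\to0$ imply $f(x_n)\to\inf f$, and they described it by global error bounds. On a grid, the natural rule is to stop when no appreciably better point of $\Lambda$ lies within a large radius.

This rule can fail. Minimize $w$ over the integer points of the cone $\{(u,v,w): v^2\le uw,\ u\ge0,\ w\ge0\}$, which is the epigraph of Rockafellar's example quoted in [1]. The optimal value is $0$, but $(n^2,n,1)$ cannot be improved by a move shorter than $n$.

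Let $f:\mathbb R^N\to\mathbb R$ be convex and put $m_\Lambda=\inf_\Lambda f$. We call a sequence $\{x_n\}\subset\mathbb R^N$ *$\Lambda$-stationary* if $f(x_n)$ is bounded above and

$$\liminf_{n\to\infty}\Big[\inf\{f(y): y\in\Lambda,\ \|y-x_n\|\le R\}-f(x_n)\Big]\ge0\qquad\forall R>0. \tag{1.1}$$

We write $f\in\mathcal F(\Lambda)$ if every such sequence satisfies $\limsup f(x_n)\le m_\Lambda$. Since $x_n$ need not belong to $\Lambda$, this notion concerns rounding as well as local search.

For linear constraints, the theorem of Cook, Gerards, Schrijver and Tardos [2] bounds the distance between real and integer solutions. Eisenbrand and Weismantel [3] gave bounds independent of the number of variables. A separable convex *objective* can also be treated: see Hochbaum and Shanthikumar [5], Murota, Saito and Weismantel [10], and recently Ligthart [8]. In these results the constraints remain linear. For nonlinear constraints, Kocuk and Morán [6] treat full-dimensional recession cones and a single second-order cone constraint. In continuous variables, Luo and Luo [9] proved a global error bound for strictly feasible convex quadratic systems.

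Our main result, Theorem 3.1, allows any finite number of separable convex *constraints* which are integer valued on $\mathbb Z^N$. It covers in particular convex quadratic constraints with integer coefficients. The nonlinearities enter the bound only through their slopes at one integer solution, so their behaviour at infinity plays no role. To our knowledge no bound of this kind was available.

In section II we characterize the finite convex functions which are well behaved on every grid, and we show that $f\in\mathcal F$ is not sufficient. Section III treats separable systems, and section IV applies the results to local search. Throughout, $(.,.)$ is the inner product, $\|.\|$ the Euclidean norm, $d(x|Y)$ the Euclidean distance from $x$ to $Y$, and $t_+=\max(t,0)$.

## II CHARACTERIZATIONS

In this section $f$ is finite and convex, $m=\inf f$ and $S_\lambda=\{x:f(x)\le\lambda\}$. For $\lambda>m$ we have $\operatorname{int}S_\lambda=\{f<\lambda\}$. We say that $X$ is *close to* $Y$ if $\sup_{x\in X}d(x|Y)<\infty$.

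**Proposition 2.1** $f\in\mathcal F(\Lambda)$ iff $S_\mu$ is close to $S_\lambda\cap\Lambda$ whenever $m_\Lambda<\lambda\le\mu$. Moreover, $f\in\mathcal F(\mathbb R^N)$ iff $f\in\mathcal F$.

**Proof** Assume the closeness property. If $f(x_n)\le\mu$ and $\limsup f(x_n)>\lambda>m_\Lambda$, then (1.1) fails for large $R$. Hence $f\in\mathcal F(\Lambda)$.

Conversely, let $f\in\mathcal F(\Lambda)$. There are $R,\varepsilon>0$ such that every $x$ with $\lambda\le f(x)\le\mu$ lies within distance $R$ of some $y\in\Lambda$ with $f(y)\le f(x)-\varepsilon$. Otherwise, the choices $R=n$, $\varepsilon=1/n$ would produce a $\Lambda$-stationary sequence with $f(x_n)\ge\lambda$. A bounded number of these moves leads into $S_\lambda\cap\Lambda$.

If $f(x)<\lambda$, let $y$ be a nearest point of $\Lambda$, so that $\|y-x\|$ is uniformly bounded. Either $y\in S_\lambda$, or $[x,y]$ contains a point where $f=\lambda$, and the preceding argument applies to that point.

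Finally, by Lemma 2.1 and Theorem 2.2 of [1], $f\in\mathcal F$ is equivalent to each of the following properties:

i) for every $\lambda>m$ there is $K$ with $d(x|S_\lambda)\le K(f(x)-\lambda)_+$ for all $x$;

ii) for every $\mu>m$ the subgradients at the points where $f=\mu$ are bounded away from $0$.

Property i) implies the closeness property for $\Lambda=\mathbb R^N$. The latter implies ii), since $f(x)-\lambda\le\|c\|\,d(x|S_\lambda)$ for $c\in\partial f(x)$. □

The *width* of a set $C$ in the direction $\nu$ is $w(C,\nu)=\sup\{(\nu,x-y):x,y\in C\}$. A *limit set* of a closed convex set $C$ is a Painlevé-Kuratowski limit $T$ of sets $C-x_n$ with $x_n\in C$. Such a limit always exists along a subsequence, and it is closed and convex. Every compact subset of $\operatorname{int}T$ lies in $C-x_n$ for large $n$ ([12], 4.15 and 4.18). Clearly $w(T,.)\le w(C,.)$.

**Theorem 2.2** For a finite convex function $f$ the following are equivalent:

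1) $f\in\mathcal F(\Lambda)$ for every grid $\Lambda$.

2) $f\in\mathcal F(\Lambda)$ for every lattice $\Lambda$.

3) $f\in\mathcal F$ and, for every $\lambda>m$, all limit sets of $S_\lambda$ have the same widths as $S_\lambda$.

4) For all $\lambda\in\mathbb R$ and $h\in\mathbb R^N$, the following function on $\mathbb R^{2N}$ belongs to $\mathcal F$:
$$\Phi_{\lambda,h}(x,y)=\max\{f(x)-\lambda,\ f(y)-\lambda,\ \|y-x-h\|\}.$$

**Proof** 1) ⇒ 2) is trivial.

2) ⇒ 3). Let $m<\lambda\le\mu$. Proposition 2.1, applied to a lattice through a point where $f<\lambda$, shows that $S_\mu$ is close to $S_\lambda$. Hence $f\in\mathcal F$.

Let $C=S_\lambda$ and $T=\lim(C-x_n)$, and suppose $w(T,\nu)<\ell<w(C,\nu)$. We may assume that $(\nu,x_n)$ converges modulo $\ell$ to some $\tau$. Choose $\alpha\notin\tau+(\nu,T)+\ell\mathbb Z$. Since $w(C,\nu)>\ell$, the set $\{x:(\nu,x)\in\alpha+\ell\mathbb Z\}$ meets $\operatorname{int}C$, and so it contains a lattice $\Lambda$ with $m_\Lambda<\lambda$.

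By Proposition 2.1 there are $y_n\in C\cap\Lambda$ with $y_n-x_n$ bounded. A cluster point $t$ of $y_n-x_n$ belongs to $T$ and satisfies $\tau+(\nu,t)\in\alpha+\ell\mathbb Z$. This contradicts the choice of $\alpha$.

3) ⇒ 1). Let $\lambda>m_\Lambda$ and $C=S_\lambda$. After a translation, $0\in\Lambda\cap\operatorname{int}C$. Then $\Lambda$ is a group and $\mathbb R^N/\Lambda$ is compact. Since $f\in\mathcal F$, it suffices to prove that $C$ is close to $C\cap\Lambda$. Suppose instead that $x_n\in C$ and $d(x_n|C\cap\Lambda)\to\infty$.

Let $\pi$ be the orthogonal projection on the subspace $W=\{\nu:w(C,\nu)<\infty\}$. The set $\pi C$ is bounded, so we may assume that $C-x_n\to T$ and $\pi x_n\to q$. The bounded convex sets $\pi T\subset\operatorname{cl}(\pi C)-q$ have the same widths, hence the same closure. Thus $-q$ is interior to $\pi T$ in $W$. Also $T$ has an interior, since its widths are positive. Consequently $T$ contains a ball $B(t_0,\eta)$ with $\pi t_0=-q$.

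Put $T_0=\{t\in T:\pi t=-q\}$. Since $\pi T$ is bounded, there is $\theta\in(0,1)$ such that, for all $t\in T$,
$$t'=t_0-\tfrac{\theta}{1-\theta}(\pi t+q)\in B(t_0,\eta),\qquad \theta t+(1-\theta)t'\in T_0 .$$
Every nonzero $\nu\in W^\perp$ is unbounded on $T$, and therefore on $T_0$. It follows that $T_0-T_0=W^\perp$. A compact convex set $K$ with centroid $0$ contains $(K-K)/(N+1)$. Hence $T_0$ contains arbitrarily large balls of the affine space $-q+W^\perp$.

Take a finite $\eta/4$-net of the image of $W^\perp$ in $\mathbb R^N/\Lambda$. It provides a closed ball $D$ of $W^\perp$, centred at $0$, such that $v+D$ comes within $\eta/4$ of $\Lambda$ for every $v\in W^\perp$. Choose $t_1$ with $t_1+2D\subset T_0$, and put $t=(t_0+t_1)/2$. The compact set $E=t+D+B(0,\eta/3)$ lies in $\operatorname{int}T$, so $x_n+E\subset C$ for large $n$. Since $\pi(x_n+t)\to0$, the set $x_n+E$ also meets $\Lambda$ for large $n$. This is a contradiction.

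3) ⇒ 4). Write $\Phi=\Phi_{\lambda,h}$, let $\inf\Phi<\alpha\le\beta$, and put $C=S_{\lambda+\alpha}$. There is $h'\in\operatorname{int}C-\operatorname{int}C$ with $\|h'-h\|<\alpha$. For any limit set $T=\lim(C-x_n)$, equality of widths gives $\operatorname{cl}(T-T)=\operatorname{cl}(C-C)$. Hence $t,t+h'\in\operatorname{int}T$ for some $t$, and $x_n+t\in C\cap(C-h')$ for large $n$. Thus $C$ is close to $C\cap(C-h')$, and so is $S_{\lambda+\beta}$.

It follows that every $(x,y)$ with $\Phi(x,y)\le\beta$ is within a fixed distance of a point $(x',x'+h')$ where $\Phi\le\alpha$. By Proposition 2.1, $\Phi\in\mathcal F$.

4) ⇒ 3). Let $m<\lambda\le\mu$, $C=S_\lambda$ and $h\in\operatorname{int}C-\operatorname{int}C$. For small $\varepsilon>0$, the function $\Phi_{\lambda-\varepsilon,h}$ has infimum $0$ and is bounded on $\{(x,x):x\in S_\mu\}$. By Proposition 2.1, every $x\in S_\mu$ is within a fixed distance of two points $x',y'\in C$ with $\|y'-x'-h\|\le\varepsilon$. This gives $f\in\mathcal F$. It also gives $d(h|T-T)\le\varepsilon$ for every limit set $T$ of $C$. Hence $C-C\subset\operatorname{cl}(T-T)$, and the widths agree. □

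**Example 2.3** We construct $f\in\mathcal F$ with $f\notin\mathcal F(\mathbb Z^3)$. Let
$$C=\{(u,v,w):\ u\ge0,\ w\ge0,\ u^2\le v,\ v^2\le uw\},\qquad f=d(.|C).$$
Then $f\in\mathcal F$, since its subgradients outside $C$ have norm $1$.

Put $t=n+\frac12$ and $x_n=(t,t^2,t^3)\in C$. On $C$ we have $v-2tu+t^2\ge0$ and $w-2tv+t^2u\ge0$. So $x_n+(\alpha,\beta,\gamma)\in C$ implies
$$(2t\beta-\gamma)/t^2\le\alpha\le\beta/(2t).$$
Points of $C$ at bounded distance from $x_n$ therefore have first coordinate $n+\frac12+o(1)$. Hence $C$ is not close to $S_{1/4}\cap\mathbb Z^3$, although $(1,2,5)\in\operatorname{int}C$. In particular, proximity can fail for one quadratic constraint together with one second-order cone constraint.

## III SEPARABLE CONVEX SYSTEMS

Let $A$ be a matrix with rows $a_j\in\mathbb R^N$. A function is *$A$-separable* if $f(x)=\sum_j\varphi_j((a_j,x))$, where each $\varphi_j$ is a convex function of one variable. Ordinary separability is the case $A=I$. Finitely many convex quadratic functions with rational coefficients are always $A$-separable for a common integer matrix $A$ of rank $N$.

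Two vectors $u,v$ are *conformal* if $(a_j,u)(a_j,v)\ge0$ for all $j$. If $f$ is finite and $A$-separable, convexity of the $\varphi_j$ gives, for conformal $u,v$ and any $x$,
$$f(x+u)-f(x)\le f(x+v+u)-f(x+v). \tag{3.1}$$
This is the exchange inequality used for objective functions in [5] and [10].

### 3.1 Integer data

For positive integers $p$ and $M$ put
$$\Gamma=\Gamma(p,M)=(3p^2M)^{2^p-1}.$$

**Theorem 3.1** Let $f_1,\dots,f_p$ be finite $A$-separable functions which are integer valued on $\mathbb Z^N$. Let $z\in\mathbb Z^N$ satisfy $f_i(z)\le b_i$ for all $i$, and let $c_i\in\partial f_i(z)$. Let $x\in\mathbb R^N$ and $r=\max_i(f_i(x)-b_i)_+$. In each of the following cases there is $y\in\mathbb Z^N$ with $f_i(y)\le b_i$ for all $i$ which satisfies the stated bound.

a) If $A=I$, $x\in\mathbb Z^N$ and $M\ge\max_i\|c_i\|_\infty$, then
$$\|y-x\|_1\le\Gamma\lceil r/M\rceil .$$

b) If $A$ is an integer matrix of rank $N$ whose subdeterminants are at most $\Delta$ in absolute value, and $M\ge\Delta\max_i\|c_i\|_1$, then
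$$\|y-x\|_\infty\le N\Delta+\Delta\,\Gamma\,(N+\lceil r/M\rceil).$$

In both cases $(a_j,y)$ lies between $(a_j,z)$ and $(a_j,x)$ for every $j$.

By the last assertion, linear constraints $\alpha\le Ax\le\beta$ satisfied by $x$ and $z$ are preserved. They need not be counted in $p$.

The proof rests on a selection lemma for vectors which are bounded on one side only. We use the Steinitz lemma in the form of [4]: *for any norm on $\mathbb R^k$, a finite family of vectors of norm at most $1$ with sum $0$ can be ordered so that all partial sums have norm at most $k$.* Its use for deleting loops follows [3]. The separation of small and large coordinates is inspired by the work of Rackoff [11] and of Künnemann et al. [7] on vector addition systems.

**Lemma 3.2** Let $v_1,\dots,v_n\in\mathbb Z^p$ have all their entries $\ge-M$, and let $\sigma$ be their sum. There is $L\subset\{1,\dots,n\}$ with $|L|\le\Gamma$ and
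$$\sum_{l\in L}v_{l,i}\ge\min(M,\sigma_i)\qquad(i=1,\dots,p).$$

**Proof** We may assume $\sigma\ge0$. Indeed, adjoin the vector with entries $(-\sigma_i)_+$. If a subfamily works for the enlarged family, then after removal of this vector it works for the original one.

Put $t_i=\min(M,\sigma_i)$ and $H_i=\max(M,\max_l v_{l,i})$, and order the coordinates so that $H_1\le\dots\le H_p$. Define $Q_0=1$ and $Q_j=3pH_jQ_{j-1}$. Let $k\ge0$ be the least index such that
$$k=p\quad\text{or}\quad H_{k+1}>pMQ_k. \tag{3.2}$$
For $j<k$ we have $Q_{j+1}\le3p^2MQ_j^2$. Hence
$$Q_k\le(3p^2M)^{2^k-1}. \tag{3.3}$$

Keep only the first $k$ coordinates, and consider the family in $\mathbb Z^k$ formed by the $v_l$, the vector $-t$, and $\sigma_i-t_i$ copies of $-e_i$ for each $i\le k$, where $e_i$ is the $i$-th unit vector. Its sum is $0$.

Mark the vector $-t$. For each $i>k$, mark one $v_l$ whose original $i$-th entry equals $H_i$; there is one because $H_i>M$. The number $s$ of marked members satisfies $1\le s\le p-k+1$. Among the subfamilies with sum $0$ which contain all marked members, choose one of least cardinality.

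This subfamily has at most $sQ_k$ members. For $k=0$ this is clear. For $k\ge1$, apply the Steinitz lemma with the norm $\max_{i\le k}|u_i|/H_i$. The subfamily becomes a closed walk in the box $|u_i|\le kH_i$, which has at most $Q_k$ integer points. The marked steps cut this closed walk into $s$ arcs of unmarked steps, possibly of length zero. No arc visits a point twice, since the resulting loop could be deleted. Each arc therefore has at most $Q_k-1$ steps, which proves the claim.

Let $L$ index the $v_l$ which belong to the subfamily. Then
$$|L|\le(p-k+1)Q_k-1\le pQ_k .$$
Together with (3.3), the first inequality gives $|L|\le\Gamma$ when $k=p$, and the second gives it when $k<p$.

For $i\le k$, the zero sum gives $\sum_{l\in L}v_{l,i}\ge t_i$. For $i>k$, the marked vector and (3.2) give
$$\sum_{l\in L}v_{l,i}\ge H_i-M(|L|-1)\ge pMQ_k-M(pQ_k-1)=M. \qquad\square$$

**Lemma 3.3** Let $f_i$, $z$, $c_i$ be as in Theorem 3.1. Let $g_1,\dots,g_n\in\mathbb Z^N$ be pairwise conformal, with $(c_i,g_l)\ge-M$ for all $i,l$, and put $x'=z+\sum_l g_l$. For every integer $q\ge0$ one can delete at most $q\Gamma$ of the $g_l$ so that the sum $y$ of $z$ and the remaining ones satisfies
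$$f_i(y)\le\max\{f_i(x')-qM,\ f_i(z)\}\qquad(i=1,\dots,p).$$

**Proof** It suffices to treat $q=1$, since the result can be applied again to the remaining vectors. Put
$$z_l=z+g_1+\dots+g_l,\qquad v_{l,i}=f_i(z_l)-f_i(z_{l-1})\in\mathbb Z .$$
By (3.1),
$$v_{l,i}\ge f_i(z+g_l)-f_i(z)\ge(c_i,g_l)\ge-M .$$
Take $L$ from Lemma 3.2, where $\sigma_i=f_i(x')-f_i(z)$, and delete the $g_l$ with $l\in L$.

Now walk from $z$ to $y$ by the remaining steps, in their original order. The step $g_l$ starts from $z_{l-1}-v$, where $v$ is the sum of the steps deleted before it. Since $v$ is conformal with $g_l$, (3.1) shows that the increment of $f_i$ along this step is at most $v_{l,i}$. Therefore
$$f_i(y)-f_i(z)\le\sum_{l\notin L}v_{l,i}\le\sigma_i-\min(M,\sigma_i)=\max(\sigma_i-M,0). \qquad\square$$

**Proof of Theorem 3.1** a) Write $x-z$ as a sum of pairwise conformal vectors $\pm e_j$, and apply Lemma 3.3 with $q=\lceil r/M\rceil$.

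b) We start from the decomposition used in [2]. Let $K$ be the cone of all $u$ such that, for each $j$, $(a_j,u)$ is zero or has the sign of $(a_j,x-z)$. In particular $(a_j,u)=0$ when $(a_j,x-z)=0$. Any two vectors of $K$ are conformal. The cone is pointed and, by Cramer's rule, it is generated by integer vectors $g$ with $\|g\|_\infty\le\Delta$. These satisfy $|(c_i,g)|\le M$.

By Carathéodory's theorem, $x-z=\sum_k\lambda_kg^k$ with $\lambda_k\ge0$ and at most $N$ such generators $g^k$. Put
$$x'=z+\sum_k\lfloor\lambda_k\rfloor g^k,\qquad u=x-x'\in K .$$
Then $\|u\|_\infty\le N\Delta$ and, by (3.1),
$$f_i(x)-f_i(x')\ge f_i(z+u)-f_i(z)\ge(c_i,u)\ge-NM .$$
Apply Lemma 3.3 to the family consisting of $\lfloor\lambda_k\rfloor$ copies of each $g^k$, with $q=N+\lceil r/M\rceil$. We obtain $y\in\mathbb Z^N$ with
$$f_i(y)\le\max\{f_i(x)-r,\ f_i(z)\}\le b_i,\qquad\|y-x'\|_\infty\le q\Gamma\Delta .$$

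In both cases $y-z$ and $x-y$ are conformal, which gives the last assertion. □

The doubly exponential growth of $\Gamma$ cannot be avoided.

**Proposition 3.4** For all positive integers $p,M,r$ there is an instance of Theorem 3.1 a), with $N=p$, in which every solution $y$ satisfies
$$\|y-x\|_1\ge\frac rM\max\{M^{2^p-1},\ 2^{2^{p-1}}-1\}.$$
In particular, the exponent $2^p-1$ of $M$ in $\Gamma$ is optimal.

**Proof** Define $P_0=1$, $s_i=MP_{i-1}+1$ and $P_i=s_iP_{i-1}$. For $M=1$ the $s_i$ form Sylvester's sequence $2,3,7,43,\dots$ Since $M/s_i=1/P_{i-1}-1/P_i$, we have
$$M\sum_{i=1}^p\frac1{s_i}=1-\frac1{P_p}. \tag{3.4}$$
Take
$$f_i(x)=s_i(x_i)_+-M(x_1+\dots+x_p),\qquad z=0,\qquad b_i=0,\qquad c_i=(-M,\dots,-M).$$

Let $y$ be a solution and $Y=\sum y_i$. Then $0\le(y_i)_+\le MY/s_i$, so (3.4) gives $0\le Y\le(1-1/P_p)Y$. Hence $Y=0$, every $y_i$ is $\le0$, and $y=0$.

The integer point with coordinates $x_i=rP_p/s_i$ satisfies $\|x\|_1=r(P_p-1)/M$ by (3.4), and so $f_i(x)=r$ for all $i$. Finally, $P_i>MP_{i-1}^2$ and $P_1\ge2$ give $P_p>M^{2^p-1}$ and $P_p\ge2^{2^{p-1}}$. □

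**Remark** The constants of Theorem 3.1 serve for all right-hand sides with $b_i\ge f_i(z)$. In general no constant serves for all feasible right-hand sides (compare [6]). For $u,w\in\mathbb R^2$, consider the system
$$w=\bar w=n^2(n,1),\qquad\|u\pm w\|^2\le\|\bar w\|^2+n^2 .$$
Only its right-hand sides depend on $n$, and it amounts to $\|u\|^2+2|(u,\bar w)|\le n^2$. The only integer solution has $u=0$, while there are real solutions with $\|u\|=n$.

### 3.2 Real data and mixed-integer variables

We now allow an arbitrary real matrix $A$, an arbitrary grid, and closed proper convex functions $\varphi_{ij}$ which may take the value $+\infty$. This includes sums of exponentials and the negatives of the two entropies discussed in [1]. We require a margin $\delta>0$, and the constant is no longer explicit.

**Theorem 3.5** Let $f_i(x)=\sum_j\varphi_{ij}((a_j,x))$ for $i=1,\dots,p$. Let $\delta>0$, and let $z\in\Lambda$ satisfy
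$$(a_j,z)\in\operatorname{int}\operatorname{dom}\varphi_{ij}\qquad\forall i,j. \tag{3.5}$$
There is a constant $R$ with the following property. Whenever $b_i\ge f_i(z)+\delta$ for all $i$ and $x\in\bigcap_i\operatorname{dom}f_i$, there is $y\in\Lambda$ with
$$f_i(y)\le b_i\quad\forall i,\qquad\|y-x\|\le R\Big(1+\max_i(f_i(x)-b_i)_+\Big).$$

**Proof** We may assume $z=0$ and $\varphi_{ij}(0)=0$. By iteration, it suffices to find $R$ such that every $x\in\bigcap_i\operatorname{dom}f_i$ is within distance $R$ of some $y\in\Lambda$ with
$$f_i(y)\le\max\{f_i(x)-1,\ \delta\}\qquad\forall i. \tag{3.6}$$
Suppose that this fails at $x_n$ for $R=n$. After passing to a subsequence and changing the signs of some $a_j$, we may assume that:

i) each $t_j^n=(a_j,x_n)$ either converges, or tends to $+\infty$ with $t_j^n\ge2$; we denote by $U$ the set of indices of the second kind;

ii) each $u_i(x_n)$ has a limit in $[-\infty,+\infty]$, where $u_i(x)=\sum_{j\in U}\varphi_{ij}((a_j,x))$;

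iii) $x_n$ converges in $\mathbb R^N/\Lambda$.

For $k>n$, iii) provides $y=x_k-x_n-e\in\Lambda$ with $\|e\|\le\varepsilon_n$, where $\varepsilon_n\to0$. We shall fix $n$ large and then let $k\to\infty$. The distance $\|y-x_k\|$ then stays bounded, so it is enough to prove (3.6) for $x=x_k$.

For $j\notin U$, $(a_j,y)\to0$ as $n\to\infty$, uniformly in $k>n$. The $\varphi_{ij}$ are continuous at $0$ and bounded below on bounded sets. Hence, for large $n$ and a constant $C$ independent of $n$ and $k$,
$$f_i(y)\le u_i(y)+\delta/3,\qquad u_i(x_k)\le f_i(x_k)+C. \tag{3.7}$$
For $j\in U$ we have $(a_j,y)=t_j^k-\tau_j$, where $\tau_j=(a_j,x_n+e)\in[1,t_j^n+1]$ when $n$ is large. For large $k$, convexity gives
$$\varphi_{ij}(t_j^k-\tau_j)-\varphi_{ij}(t_j^k)\le-\varphi_{ij}(\tau_j). \tag{3.8}$$

Fix $i$. Suppose first that, for some $j\in U$, the slope of $\varphi_{ij}$ tends to $+\infty$ at $+\infty$. For this $j$ the left side of (3.8) tends to $-\infty$ with $k$, and for the other $j\in U$ it stays bounded above. By (3.7), $f_i(y)\le f_i(x_k)-1$ for large $k$.

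Otherwise all the $\varphi_{ij}$, $j\in U$, are Lipschitz on $[0,+\infty)$. For large $n$, (3.7) and (3.8) then give
$$f_i(y)\le u_i(x_k)-u_i(x_n)+2\delta/3 .$$
If $u_i(x_n)\to+\infty$, the right side is at most $f_i(x_k)-1$ for large $n$, by (3.7). If the limit is finite or $-\infty$, it is at most $\delta$ for large $n$ and then large $k$. Thus (3.6) holds in all cases, a contradiction. □

By Proposition 2.1, a maximum of finitely many finite $A$-separable functions therefore belongs to $\mathcal F(\Lambda)$ for every grid $\Lambda$.

## IV CONVERGENCE OF LOCAL SEARCH ALGORITHMS

### 4.1 Local search with a fixed radius

Consider the problem
$$\text{(P)}\qquad\min\{f_0(x):\ f_i(x)\le b_i\ \ (1\le i\le p),\ \ \alpha\le Ax\le\beta,\ \ x\in\mathbb Z^N\},$$
where the entries of $\alpha$ and $\beta$ may be infinite. Starting from a feasible $x_0$, the local search of radius $\rho$ takes for $x_{n+1}$ a best feasible point within distance $\rho$ of $x_n$.

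**Theorem 4.1** Suppose that (P) has an optimal solution $z$. Suppose that $f_0,\dots,f_p$, $A$ and $M$ satisfy at $z$ the assumptions of case a) or b) of Theorem 3.1, and put $\Gamma=\Gamma(p+1,M)$. In case a), use the $\ell_1$-norm and $\rho=\Gamma$. In case b), use the $\ell_\infty$-norm and $\rho=N\Delta+(N+1)\Delta\Gamma$.

1) The local search reaches an optimal solution in at most $\lceil(f_0(x_0)-f_0(z))/M\rceil$ iterations. The integer vectors of norm at most $\rho$ form a finite test set: every nonoptimal feasible point is improved by one of them.

2) In case b), every optimal solution of the continuous relaxation of (P) is within $\ell_\infty$-distance $N\Delta(1+\Gamma)$ of an optimal solution of (P).

**Proof** 1) Apply Theorem 3.1 to $f_0,\dots,f_p$, with $x=x_n$ and $b_0=\max\{f_0(x_n)-M,\ f_0(z)\}$. Here $r\le M$, so $f_0(x_{n+1})\le b_0$.

2) Apply it with $x$ optimal for the relaxation and $b_0=f_0(z)$. Here $r=0$. □

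### 4.2 Approximate local search with growing radius

Let now $f_0,\dots,f_p$ be as in section 3.2, and put $X=\{x\in\Lambda:f_i(x)\le b_i,\ 1\le i\le p\}$. Let $R_n\to\infty$, however slowly, and let $\varepsilon_n\to0$. Starting from $x_0\in X\cap\operatorname{dom}f_0$, choose $x_{n+1}\in X$ such that
$$f_0(x_{n+1})\le\inf\{f_0(y):y\in X,\ \|y-x_n\|\le R_n\}+\varepsilon_n .$$

**Theorem 4.2** We have $\limsup f_0(x_n)\le f_0(z)$ for every $z\in\Lambda$ which satisfies (3.5) for $f_0,\dots,f_p$ and $f_i(z)<b_i$ for $1\le i\le p$. If $\inf_Xf_0$ is approached by such points, then $\{x_n\}$ is a minimizing sequence.

**Proof** Take $\delta>0$ with $f_i(z)+\delta\le b_i$ for $1\le i\le p$. Apply Theorem 3.5 with $x=x_n$ and $b_0=\max\{f_0(x_n)-1,\ f_0(z)+\delta\}$. As soon as $R_n\ge2R$, we obtain
$$f_0(x_{n+1})\le\max\{f_0(x_n)-1,\ f_0(z)+\delta\}+\varepsilon_n .$$
Hence $\limsup f_0(x_n)\le f_0(z)+\delta$, and we let $\delta\to0$. □
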